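\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gen}{\mathrm{gen}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Generalization Analysis for Federated Edge Learning over Noisy Channels by One Gaussian Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When federated learning runs over wireless links, channel noise limits how closely the model can fit its training data. Wu, Xu, Yu and Liu stated two generalization bounds that quantify this effect, one for centralized and one for decentralized training. We analyze both schemes with one elementary lemma, proved by translating a Gaussian integral and applying Jensen's inequality. In the centralized case we obtain their theorem at full strength, and show that its variance and heterogeneity terms can be deleted. Their decentralized theorem is false as stated: we give counterexamples, including one in which all channels have the same noise level. Our lemma proves that theorem once the sum of the noise variances is replaced by their mean. This changes the bound by at most a factor equal to the number of devices, and we show that a loss of this order is unavoidable.
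\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} edge learning lets wireless devices train a common model while their data stay local. In Centralized Federated Learning (CFL), a server receives a noisy average of the local updates. In Decentralized Federated Learning (DFL), each device receives a noisy weighted average of its neighbors' models. In either scheme, one wants to know how far the training loss of the final model can be from its loss on fresh data.

Information theory offers a standard route to such estimates. Russo and Zou~\cite{RZ} and Xu and Raginsky~\cite{XR} bound the generalization error by a mutual information, which Pensia, Jog and Loh~\cite{PJL} estimate round by round for noisy gradient methods. Federated versions appear in~\cite{BDP,WGC}. In particular, Barnes, Dytso and Poor~\cite{BDP} improve the dependence on the number $N$ of devices by treating one device at a time. For decentralized training without channel noise, stability arguments give bounds that do not depend on the graph~\cite{LeBars}.

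Wu, Xu, Yu and Liu~\cite{WXYL} state bounds for CFL and DFL with heterogeneous data and Gaussian channels. Their CFL argument combines a mutual information bound, data processing, the chain rule, the maximum entropy property of the Gaussian, and a total variation estimate for gradients. Their DFL argument also uses ghost iterates, a divergence bound for Gaussian mixtures~\cite{Neu}, and a spectral recursion for the disagreement between devices. We know of no later proof or correction of these results.

This paper needs none of those ingredients. We absorb the gradients of some devices into the channel noise, and reweight the probability space so that the result is again pure noise. After reweighting, the model is independent of those devices' data. Absorbing one device proves the CFL theorem of~\cite{WXYL} in a stronger form (Theorem~\ref{thm:cfl}). Absorbing all devices proves a corrected DFL theorem (Theorem~\ref{thm:dfl}). We do not prove the DFL theorem as printed, because it is false, and our correction has the best possible order in $N$ (Theorem~\ref{thm:false}).

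The tools have known sources. The closest work is that of Negrea \emph{et al.}~\cite{Negrea}, who compare Langevin dynamics with a reference process that sees only part of the data, using the chain rule for relative entropy. A data-free reference appears in~\cite{Mou}. Our reweighting is the discrete Girsanov transform, which Dupuis \emph{et al.}~\cite{Dupuis} use to turn Langevin iterates into a data-independent random walk. Applying Jensen's inequality after a change of measure is the Donsker--Varadhan argument behind~\cite{RZ,XR}, in the exponential form of~\cite{HD}. Our contributions are the reduction of both federated bounds to this one computation, which we carry out in full, and the counterexamples.

\section{Theoretical Framework}
\subsection{Problem Formulation}
We work in the model of~\cite{WXYL}. Device $i\in[N]$ holds a set $S_i$ of $n$ independent samples from a distribution $\mu_i$ on $\mathcal Z$. The sets are independent, and $S=(S_1,\dots,S_N)$. For a loss $\ell:\mathbb R^d\times\mathcal Z\to[0,\infty)$, let $\mathcal L_{\mu_i}(w)$ be the mean of $\ell(w,\cdot)$ under $\mu_i$, and let $\mathcal L_{S_i}(w)$ be its average over $S_i$.

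\begin{definition}[Generalization error]
For the final model $W_T$ and a nonempty set $A\subseteq[N]$, put
\[
G_A=\frac1{|A|}\sum_{i\in A}\big[\mathcal L_{\mu_i}(W_T)-\mathcal L_{S_i}(W_T)\big].
\]
The generalization error is $\gen=\E G_{[N]}=\frac1N\sum_i\E G_{\{i\}}$.
\end{definition}

All models start at $0$. In round $t=1,\dots,T$, device $i$ computes the gradient $g_t^i$ of the loss at its current model, averaged over a minibatch of $S_i$. The minibatch schedule, the data and the noise vectors are mutually independent. The learning rate of round $t$ is $\eta_t$, and we write $H=\sum_{t=1}^T\eta_t^2$.\footnote{In~\cite{WXYL} the updates are numbered from $0$, while the bounds sum over $t=1,\dots,T$. We read those sums as running over the $T$ updates that produce $W_T$; otherwise the first update would not enter the CFL bound at all. Our counterexamples use a constant rate, so this convention does not affect them.}

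\subsubsection{Centralized Federated Learning}
All gradients are evaluated at the global model $W_{t-1}$, and
\begin{equation}\label{eq:cfl}
W_t=W_{t-1}-\frac{\eta_t}{N}\sum_{i=1}^N g_t^i+\epsilon_t,
\end{equation}
where $\epsilon_t\sim\mathcal N(0,\sigma^2I_d)$ and $\sigma>0$.

\subsubsection{Decentralized Federated Learning}
Device $i$ evaluates its gradient at its own model $W_{t-1}^i$, and
\begin{equation}\label{eq:dfl}
W_t^i=\sum_{j=1}^N\theta_{ij}W_{t-1}^j-\eta_tg_t^i+\epsilon_t^i,
\end{equation}
where $\epsilon_t^i\sim\mathcal N(0,\sigma_i^2I_d)$. In this scheme $\sigma^2$ denotes $\sum_i\sigma_i^2>0$. The matrix $\Theta=[\theta_{ij}]$ is symmetric and doubly stochastic, and it is positive exactly on the diagonal and on the edges of the communication graph. The second largest modulus of its eigenvalues is $\lambda<1$.

The model to be evaluated is $W_t=\frac1N\sum_iW_t^i$. Since the columns of $\Theta$ sum to one, this average also satisfies~\eqref{eq:cfl}, now with
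\begin{equation}\label{eq:avg}
\epsilon_t=\frac1N\sum_{i=1}^N\epsilon_t^i\sim\mathcal N\Big(0,\frac{\sigma^2}{N^2}I_d\Big).
\end{equation}

\subsection{Generalization Analysis}
Our upper bounds use two of the assumptions of~\cite{WXYL}. We state the results here and give complete proofs in the appendix.

\begin{assumption}[Sub-Gaussian loss]\label{as:sg}
There is $R>0$ such that $\E_{Z\sim\mu_i}e^{u(\ell(w,Z)-\mathcal L_{\mu_i}(w))}\le e^{u^2R^2/2}$ for all $i$, $w$ and $u\in\mathbb R$.
\end{assumption}

\begin{assumption}[Lipschitz loss]\label{as:lip}
Each function $\ell(\cdot,z)$ is differentiable and $L$-Lipschitz. In particular, $\|g_t^i\|\le L$.
\end{assumption}

The bounds of~\cite{WXYL} are expressed through
\[
\mathcal V=\sum_{i=1}^N\big[\xi_i^2+L^2(4D_i^2+1)\big].
\]
Here $\xi_i$ bounds $\E_{Z\sim\mu_i}\|\nabla\ell(w,Z)-\nabla\mathcal L_{\mu_i}(w)\|$ for all $w$, and $D_i$ is the total variation distance between $\mu_i$ and $\frac1N\sum_j\mu_j$. For the upper bounds we only need $\mathcal V\ge NL^2$.

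\begin{theorem}[Generalization bound for CFL]\label{thm:cfl}
Under Assumptions~\ref{as:sg} and~\ref{as:lip},
\begin{equation}\label{eq:thm1}
|\gen_{\rm CFL}|^2\le\frac{R^2L^2H}{\sigma^2N^2n}\le\frac{R^2\mathcal VH}{\sigma^2N^3n}.
\end{equation}
\end{theorem}

\emph{Proof sketch and remark for Theorem~\ref{thm:cfl}:}
The data of device $i$ enter round $t$ only through a shift of the noise, of length at most $\eta_tL/N$. Undoing these shifts costs at most $L^2H/(2\sigma^2N^2)$ in expected log-likelihood, and this controls $\E G_{\{i\}}$. The last expression in~\eqref{eq:thm1} is exactly the bound of~\cite[Theorem~1]{WXYL}. The middle expression shows that its terms in $\xi_i$ and $D_i$ are unnecessary.

For DFL, \cite[Theorem~2]{WXYL} asserts that $|\gen_{\rm DFL}|^2\le\mathcal B$, where
\begin{equation}\label{eq:B}
\mathcal B=\frac{2R^2}{n}\sum_{t=1}^T\Big[\frac{\lambda_T\mathcal V\sum_{k=1}^t\eta_{t-k}^2}{\sigma^2N^3}+\frac{\lambda_Td}{N^3}+\frac{\mathcal V\eta_t^2}{\sigma^2N}\Big]
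\end{equation}
and $\lambda_T=\sum_{k=1}^T\lambda^{2k}$. The following version is true, whatever value is given to $\eta_0$.

\begin{theorem}[Corrected generalization bound for DFL]\label{thm:dfl}
Under Assumptions~\ref{as:sg} and~\ref{as:lip}, for every topology,
\begin{equation}\label{eq:thm2}
|\gen_{\rm DFL}|^2\le\frac{NR^2L^2H}{\sigma^2n}\le\frac N2\,\mathcal B.
\end{equation}
Moreover, $|\gen_{\rm DFL}|^2\le\mathcal B$ holds if $\sigma^2$ in~\eqref{eq:B} is replaced by the mean variance $\frac1N\sum_i\sigma_i^2$.
\end{theorem}

\emph{Proof sketch and remark for Theorem~\ref{thm:dfl}:}
Once all gradients are absorbed into the noise, the average model is a Gaussian random walk. The disagreement between devices never has to be estimated, so the middle expression in~\eqref{eq:thm2} involves neither $\lambda$ nor $d$.

Our last result shows that the correction is necessary. It is not used in the two proofs above.

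\begin{theorem}[Failure of the uncorrected DFL bound]\label{thm:false}
There is an absolute constant $c>0$ with the following property. For every odd $m$, there are DFL instances that satisfy all hypotheses of~\cite{WXYL}, have $n=1$, $T=3$, $\eta_t\equiv1$ and all $\sigma_i>0$, and obey
\[
|\gen_{\rm DFL}|^2\ge c\,m\,\mathcal B>0.
\]
One can require either of the following:
\begin{itemize}
\item[(a)] $N=3m$, $d=3$ and $\lambda=2/3$;
\item[(b)] all $\sigma_i$ are equal and $\lambda=1/2$.
\end{itemize}
\end{theorem}

\emph{Proof sketch and remark for Theorem~\ref{thm:false}:}
Each device in a group of size $m$ holds a random sign. In two rounds the group learns its majority sign over nearly noiseless links. In the third round all its members step in that direction, so the sum of their gradients fluctuates on the scale $m$ rather than $\sqrt m$. The second inequality in~\cite[Eq.~(10)]{WXYL} misses this effect, since it drops the cross terms between devices. On family (a), both inequalities in~\eqref{eq:thm2} are tight up to absolute constants. Family (b) shows that assuming identical channels does not rescue the original statement.

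\section{Conclusion}
One Gaussian shift gives generalization bounds for both forms of federated edge learning. It proves the centralized theorem of~\cite{WXYL} with a smaller right-hand side. It also proves the decentralized theorem after a correction of order $N$, which cannot be avoided under the stated hypotheses. We have not determined whether additional hypotheses, such as $\lambda=0$, restore the uncorrected bound.

\appendix
\subsection{Proof of Theorem~\ref{thm:cfl}}
We condition on the minibatch schedule. The bounds below do not depend on it, so they persist after averaging over it. Let $\mathcal F_t$ be generated by $S$ and all channel noise of rounds $1,\dots,t$. In both schemes~\eqref{eq:cfl} holds, each $g_t^i$ is $\mathcal F_{t-1}$-measurable, and $\epsilon_t\sim\mathcal N(0,s^2I_d)$ is independent of $\mathcal F_{t-1}$. Here $s=\sigma$ for CFL and $s=\sigma/N$ for DFL.

\begin{lemma}\label{lem}
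For a nonempty $A\subseteq[N]$, put $a_t=\frac{\eta_t}N\sum_{i\in A}g_t^i$ and $Y_t=\epsilon_t-a_t$. If $W_T$ is a function of $Y=(Y_1,\dots,Y_T)$ and $(S_j)_{j\notin A}$, then
\[
|\E G_A|^2\le\frac{|A|R^2L^2H}{s^2N^2n}.
\]
\end{lemma}

\begin{IEEEproof}
Let $p$ be the density of $\mathcal N(0,s^2I_d)$, and set $M=\prod_{t=1}^Tp(Y_t)/p(\epsilon_t)$. Given $\mathcal F_{t-1}$, the vector $a_t$ is fixed. Hence, for measurable $\phi\ge0$,
\begin{align*}
\E\Big[\phi(Y_t)\frac{p(Y_t)}{p(\epsilon_t)}\,\Big|\,\mathcal F_{t-1}\Big]
&=\int\phi(x-a_t)\,p(x-a_t)\,dx\\
&=\int\phi(y)\,p(y)\,dy.
\end{align*}
Apply this for $t=T,\dots,1$ in turn. It shows that weighting by $M$ defines a probability measure under which $S$ keeps its law and $Y$ is independent of $S$. Under that measure, $W_T$ is independent of $(S_i)_{i\in A}$. Given $W_T$, the gap $G_A$ is then an average of $n|A|$ independent centered $R$-sub-Gaussian variables. Jensen's inequality therefore gives, for all $u\in\mathbb R$,
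\begin{equation}\label{eq:jensen}
u\,\E G_A+\E\log M\le\log\E\big[Me^{uG_A}\big]\le\frac{u^2R^2}{2n|A|}.
\end{equation}
(The gap is integrable because $|G_A|\le Me^{|G_A|}-\log M$.) Since $\E\langle a_t,\epsilon_t\rangle=0$ and $\|a_t\|\le\eta_t|A|L/N$,
\[
\E\log M=\sum_{t=1}^T\frac{\E\big[2\langle a_t,\epsilon_t\rangle-\|a_t\|^2\big]}{2s^2}\ge-\frac{|A|^2L^2H}{2s^2N^2}.
\]
Now take $u=n|A|\,\E G_A/R^2$ in~\eqref{eq:jensen}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:cfl}]
Take $A=\{i\}$. Then~\eqref{eq:cfl} reads
\[
W_t=W_{t-1}-\frac{\eta_t}N\sum_{j\ne i}g_t^j+Y_t,
\]
and $g_t^j$ is a function of $W_{t-1}$ and $S_j$. By induction, $W_T$ is a function of $Y$ and $(S_j)_{j\ne i}$. Lemma~\ref{lem} with $s=\sigma$ gives $|\E G_{\{i\}}|\le\frac{RL}{\sigma N}\sqrt{H/n}$. Average over $i$, square, and use $\mathcal V\ge NL^2$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:dfl}}
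\begin{IEEEproof}
Take $A=[N]$. By~\eqref{eq:cfl} and~\eqref{eq:avg}, $W_T=Y_1+\dots+Y_T$, so Lemma~\ref{lem} with $s=\sigma/N$ gives
\[
|\gen_{\rm DFL}|^2\le\frac{NR^2L^2H}{\sigma^2n}\le\frac{R^2\mathcal VH}{\sigma^2n}.
\]
The last term of~\eqref{eq:B} alone contributes $2R^2\mathcal VH/(\sigma^2Nn)$ to $\mathcal B$, and the other terms are nonnegative. Both remaining claims follow.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:false}}
\begin{IEEEproof}
\emph{Data and loss.} Take $K\ge3$ groups of $m$ devices, so that $N=Km$, and let $d=K$. Write $b(i)$ for the group of device $i$; group $1$ is $\{1,\dots,m\}$. The single sample of device $i$ is $(i,x_i)$. In an \emph{active} group the $x_i$ are independent uniform signs, and in the other groups $x_i=0$. The label $i$ makes the $\mu_i$ distinct, as~\cite{WXYL} requires.

With $v_+=\max\{v,0\}$, define the $C^1$ functions
\begin{align*}
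f(u)&=\int_0^u(1-|v|)_+\,dv,\\
h(u)&=\int_0^{|u|}\big(\min\{2mv,\,1,\,3-3v\}\big)_+\,dv.
\end{align*}
Both are $1$-Lipschitz, $f$ is odd, $|f|\le\frac12$ and $0\le h\le1$. Also $h'(0)=h'(\pm1)=0$, and $h'(u)=\sgn u$ when $\frac1{2m}\le|u|\le\frac23$. Let
\[
\ell(w,(i,x))=2-\frac xK f(Kw_{b(i)})-|x|\,h(w_{b(i)}).
\]
This loss is nonnegative and satisfies Assumption~\ref{as:lip} with $L=2$. For fixed $w$, the centered loss is $-x_if(Kw_{b(i)})/K$. Hence Assumption~\ref{as:sg} holds with $R=1/K$, and we may take $\xi_i=1$. As $D_i\le1$, we have $\mathcal V\le21N$.

\emph{Networks.} Let $\theta_{ij}=Q_{b(i)b(j)}/m$, where $Q$ is one of the two matrices below. The nonzero eigenvalues of $\Theta$ are those of $Q$.

For (a), let $K=3$, make only group $1$ active, and take
\[
Q=\frac13\begin{pmatrix}2&1&0\\1&1&1\\0&1&2\end{pmatrix},
\]
whose eigenvalues are $1,\frac23,0$. Put $\sigma_i^2=\delta$ in groups $1$ and $2$, and $\sigma_i^2=m-2\delta$ in group $3$. We will let $\delta\downarrow0$.

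For (b), make all groups active and take $Q=\frac12I_K+\frac1{2K}\mathbf 1\mathbf 1^{\top}$, whose eigenvalues are $1$ and $\frac12$. Put $\sigma_i^2=m/K$ for all $i$. We will let $K\to\infty$.

In both cases $\sigma^2=m^2$ and $\lambda_T\le1$. Since $N\ge K\ge3$, Eq.~\eqref{eq:B} gives
\begin{equation}\label{eq:Bsmall}
0<\mathcal B\le2R^2\Big(\frac{126}{m^2N^2}+\frac{3K}{N^3}+\frac{63}{m^2}\Big)\le\frac{156R^2}{m^2}.
\end{equation}

\emph{The three rounds.} From now on, models, gradients and noise vectors stand for their first coordinates. Limits are in probability, with $m$ fixed. Only group $1$ has nonzero gradients in this coordinate, and for $i\le m$,
\[
-g_t^i=x_if'(KW_{t-1}^i)+h'(W_{t-1}^i).
\]
Fix $i\le m$ and put $\bar x=\frac1m\sum_{j\le m}x_j$. The largest noise variance among device $i$ and its neighbors tends to $0$.

In round $1$ we have $-g_1^i=x_i$, so $W_1^i\to x_i$. In round $2$ it follows that $g_2^i\to0$, because $f'$ vanishes outside $(-1,1)$ and $h'(\pm1)=0$. Thus
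\[
W_2^i=Q_{11}\bar x+\sum_j\theta_{ij}\epsilon_1^j-g_2^i+\epsilon_2^i\to q\bar x,
\]
where $q=\frac23$ in (a) and $q=\frac12$ in (b). Since $m$ is odd, $\frac1{2m}\le|q\bar x|\le\frac23$. In round $3$ we therefore have $-g_3^i\to\rho x_i+\sgn\bar x$, where $\rho=f'(2\bar x)\ge0$ in (a) and $\rho=0$ in (b).

Summing~\eqref{eq:cfl} over the three rounds now yields
\begin{equation}\label{eq:limit}
KW_3-\Gamma\to U:=(1+\rho)\bar x+\sgn\bar x,
\end{equation}
where $\Gamma=\frac1m\sum_{t=1}^3\sum_{j=1}^N\epsilon_t^j\sim\mathcal N(0,3)$ is independent of the data.

\emph{The generalization error.} The function $F(u)=\E f(u+\Gamma)$ is odd and strictly increasing, and it does not depend on $m$, $K$ or $\delta$. The variable $U$ is a function of $\bar x$ with $U\sgn\bar x\ge1$. Since $f$ is bounded and Lipschitz, \eqref{eq:limit} gives
\[
J:=\E[\bar xf(KW_3)]\to\E[\bar xF(U)]\ge F(1)\,\E|\bar x|\ge\frac{F(1)}{\sqrt{3m}}.
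\]
The last step is H\"older's inequality $\E\bar x^2\le(\E|\bar x|)^{2/3}(\E\bar x^4)^{1/3}$, with $\E\bar x^2=1/m$ and $\E\bar x^4\le3/m^2$.

Group $1$ contributes
\[
\frac1N\sum_{i\le m}\E\Big[\frac{x_i}Kf(KW_3)\Big]=\frac{RJ}K
\]
to the generalization error. In (a) the other groups contribute nothing, so $\gen_{\rm DFL}=RJ/3$. In (b) all groups contribute equally by symmetry, so $\gen_{\rm DFL}=RJ$. For small enough $\delta$, or large enough $K$, we conclude that
\[
|\gen_{\rm DFL}|^2\ge\Big(\frac R4\cdot\frac{F(1)}{\sqrt{3m}}\Big)^2=\frac{F(1)^2R^2}{48m}.
\]
Comparison with~\eqref{eq:Bsmall} proves the theorem with $c=F(1)^2/(48\cdot156)$.
\end{IEEEproof}

\end{document}
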